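\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\dd{\mathfrak{d}}
\def\cL{\mathcal{L}}

\begin{document}

\title{Pathwise Accuracy of Metropolized Integrators\\ for Discontinuous Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Metropolis-adjusted Langevin algorithm (MALA) is studied, in any dimension, for potentials with a constant jump across a smooth hypersurface. It is shown that (i) the limiting Langevin equation, which contains a local time on a curved interface, has a pathwise unique strong solution; (ii) MALA with time-step $h$ converges to this solution on finite time intervals, with a uniform error of exact order $1/\log(1/h)$ in probability on paths that reach the interface; and (iii) no method that evaluates the Brownian motion at $N$ prescribed times has an error of smaller order than $1/\log N$. Thus a jump of any finite height destroys every algebraic rate of strong convergence, and MALA attains the best rate that remains.
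\end{abstract}

\section{Introduction}

\paragraph{Purpose of the Paper.}
Bou-Rabee and Vanden-Eijnden \cite{BV10} showed that one algorithm can sample a Gibbs distribution exactly and also follow individual trajectories of the Langevin equation. For MALA they obtained the mean-square order $3/4$. In their setting the potential is smooth, rejections are rare, and each rejection is counted as an error. This paper treats discontinuous potentials, for which rejections carry part of the dynamics. It answers three questions:
\begin{description}
\item[(i)] Does the noise still determine the trajectory?
\item[(ii)] Does MALA follow that trajectory, and how closely?
\item[(iii)] Could another integrator, using the same Brownian increments, do better?
\end{description}

\paragraph{Motivation.}
Discontinuous energies are common in molecular simulation. They arise when a pair potential is cut off without being shifted, in step models of attraction, and at boundaries between two media \cite{FS}. An integrator that evaluates only forces cannot detect a jump in the energy, so it misses both the dynamics and the equilibrium distribution. A Metropolis test compares energies, and detects the jump without being told where it is. A similar observation underlies the use of Metropolis steps for discontinuous diffusivities \cite{TY}. The accuracy theory of Metropolized integrators in \cite{BV10,BV12,BDV,FaSt} assumes smooth potentials, and the simulations in \cite{BV12} shift the truncated Lennard-Jones potential to make it continuous.

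A jump creates two difficulties. First, each step near the interface is rejected with a probability of order one. About $h^{-1/2}$ increments of size $h^{1/2}$ are discarded, and their sum is macroscopic. Second, the limiting equation does not obey the Lipschitz stability estimate that turns local errors into global ones in \cite{BV10}. The second difficulty is the one that sets the rate.

\paragraph{Organization of the Paper.}
The results are stated and compared with earlier work in \S\ref{sec:main}, and \S\ref{sec:ill} explains the mechanism informally. Stability and uniqueness for the continuous equation are proved in \S\ref{sec:sde}, the upper bound for MALA in \S\ref{sec:mala}, and the lower bound in \S\ref{sec:lower}. A conclusion follows in \S\ref{sec:conc}, and two auxiliary lemmas are proved in \S\ref{sec:lemmas}.

\section{Main Results}\label{sec:main}

\subsection{Overdamped Langevin with an Interface}

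We choose units in which the noise has unit strength, so that the Gibbs density is proportional to $e^{-2U}$. Any temperature reduces to this one by rescaling $U$ and time.

\begin{Assumption}\label{sa}
Let $O\subset\R^n$ be open, and let $\Sigma$ be a smooth embedded hypersurface that is closed in $O$. The potential $U$ is smooth on $O\setminus\Sigma$.
\begin{description}
\item[A)] Near each point of $\Sigma$, the potential agrees on the two sides of $\Sigma$ with functions $U_-$ and $U_+$ that are smooth in a full neighborhood, and $J=U_+-U_->0$ on $\Sigma$.
\item[B)] The jump $J$ is locally constant on $\Sigma$.
\end{description}
\end{Assumption}

No growth condition is imposed. Points of $\Sigma$ are counted with the $+$ side, and derivatives of piecewise smooth functions are taken side by side. Outside $O$, the functions $U$ and $\nabla U$ may be given arbitrary measurable values. Let $\rho$ be the signed distance to $\Sigma$, positive on the $+$ side, and let $\nu=\nabla\rho$. The Langevin equation is
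\begin{equation}\label{SDE}
dY=-\nabla U(Y)\,dt+dW-\tanh (J(Y))\,\nu(Y)\,d\ell,\qquad Y(0)=x\in O,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion and $\ell$ is the symmetric local time of $\rho(Y)$ at zero.

We use the following form of \eqref{SDE}, which is equivalent by Tanaka's formula. Put $\cL=\frac12\Delta-\nabla U\cdot\nabla$. Let $\mathcal D$ consist of the continuous functions with compact support in $O$ that are smooth up to $\Sigma$ from each side and satisfy
\begin{equation}\label{flux}
\partial_\nu f_+=e^{2J}\partial_\nu f_-\quad\text{on }\Sigma .
\end{equation}
A solution is a continuous adapted process, defined up to the limit $\tau_O$ of its exit times from compact subsets of $O$, such that
\[
df(Y)=\cL f(Y)\,dt+\nabla f(Y)\cdot dW\qquad\text{for every }f\in\mathcal D .
\]

The example to keep in mind is a system of particles with a truncated pair potential,
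\[
U(q)=\sum_{i<j}V(|q_i-q_j|)\,\one_{\{|q_i-q_j|<r_c\}},\qquad V(r_c)\neq0,
\]
where $V$ is smooth on $(0,\infty)$, for instance the Lennard-Jones potential. Assumption~\ref{sa} holds when $O$ is the set of configurations with no collision and at most one pair at distance $r_c$.

\paragraph{Main Result I: The Noise Determines the Trajectory.}
Diffusions with a semipermeable interface were constructed in law by Portenko \cite{Po}; see also \cite{Le,AB}. Pathwise uniqueness in one dimension is classical \cite{Na,HS,LG}. Those results apply to a flat interface when the normal coordinate solves an equation of its own. On a curved interface the noise that drives the normal coordinate depends on the tangential position, and this reduction is unavailable. We know of no earlier proof of pathwise uniqueness in that case.

\begin{theorem}[Strong Well-Posedness]\label{thm:unique}
Assume \ref{sa} (A). For every $x\in O$, equation \eqref{SDE} has a strong solution on $[0,\tau_O)$, and pathwise uniqueness holds.
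\end{theorem}

\subsection{Metropolized Euler-Maruyama}

Let $t_k=kh$ and $X_0=x$, and let the $\zeta_k$ be independent uniform variables on $(0,1)$, independent of $W$. MALA \cite{RT,BV10} proposes
\[
X^*_{k+1}=X_k-h\nabla U(X_k)+W(t_{k+1})-W(t_k).
\]
It sets $X_{k+1}=X_{k+1}^*$ if $\zeta_k<\alpha_h(X_k,X^*_{k+1})$, and $X_{k+1}=X_k$ otherwise. The Metropolis-Hastings acceptance probability is $\alpha_h=1\wedge e^{-2G}$, with
\begin{align}
G(x,x^*)={}&U(x^*)-U(x)-\tfrac12\langle\nabla U(x^*)+\nabla U(x),x^*-x\rangle\notag\\
&+\tfrac h4\big(|\nabla U(x^*)|^2-|\nabla U(x)|^2\big).\label{G}
\end{align}
The algorithm does not use $\Sigma$, $\nu$ or $\ell$. When $e^{-2U}$ is positive and integrable, it is ergodic for the exact Gibbs distribution; this needs no continuity of $U$ \cite{Ti}. We write
\[
X^h(t)=X_{\lfloor t/h\rfloor},\qquad L=\log(1/h).
\]

\paragraph{Main Result II: Strong Convergence of MALA.}

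\begin{theorem}[MALA Pathwise Accuracy]\label{thm:upper}
Assume \ref{sa} (A) and (B). For every $x\in O$, $T>0$ and $\varepsilon>0$, there exist $M$ and $h_c>0$ such that the following holds for $h<h_c$. With probability at least $1-\varepsilon$, either $\tau_O\le T$ or
\[
|X^h(t)-Y(t)|\le\frac{M}{L+L^2\,\big(1\wedge\operatorname{dist}(Y(t),\Sigma)\big)}
\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

So the error is $O(1/L)$ uniformly in time, and $O(1/L^2)$ away from the interface. Logarithmic upper bounds are known for the Euler scheme for scalar equations whose diffusion coefficient is $\frac12$-H\"older \cite{GR} or discontinuous \cite{NT}. They come from the Yamada-Watanabe method \cite{YW}, and one might suspect that the logarithm is a defect of that method. The next result shows that at a jump it is the true rate.

\paragraph{Main Result III: The Rate Cannot Be Improved.}
An \emph{$N$-point method} is a c\`adl\`ag process $\hat Y$ that is a measurable function of $W(s_1),\dots,W(s_N)$ and of auxiliary random variables independent of $W$. The times $s_i$ are deterministic and otherwise arbitrary. The method may use complete knowledge of $U$ and unlimited computation. MALA is such a method with $N=\lfloor T/h\rfloor$. Let $\sigma_\Sigma$ be the first time $Y$ hits $\Sigma$, and set
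\[
\mathcal H=\{\sigma_\Sigma<T<\tau_O\}.
\]

\begin{theorem}[Optimality]\label{thm:lower}
Assume \ref{sa} (A), and fix $x\in O$ and $T>0$.
\begin{description}
\item[A)] For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$ and all $N$-point methods,
\[
\P\Big(\mathcal H\cap\Big\{\sup_{t\le T}|\hat Y(t)-Y(t)|\le\frac c{\log N}\Big\}\Big)\le\varepsilon .
\]
\item[B)] If $\P(\mathcal H)>0$, there is $c>0$ such that, for all large $N$ and all $N$-point methods,
\[
\sup_{t\le T}\E\big\{|\hat Y(t)-Y(t)|^2\,\one_{\{T<\tau_O\}}\big\}\ge c\,(\log N)^{-5}.
\]
\end{description}
\end{theorem}

Together with Theorem~\ref{thm:upper}, part (A) says that on $\mathcal H$ the quantity $L\sup_{t\le T}|X^h-Y|$ stays away from both $0$ and $\infty$ in probability. Part (B), whose exponent is not optimized, rules out every algebraic rate in the mean-square sense of \cite{BV10}.

For scalar equations with a discontinuous drift, the best non-adaptive order is still $3/4$ \cite{MY}. Equations with no algebraic rate were constructed in \cite{JMY}, using degenerate noise and specially designed coefficients. Theorem~\ref{thm:lower} already applies to skew Brownian motion, and hence to the uniformly elliptic scalar equation $dS=(1+\one_{\{S\ge0\}})\,dW$.

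\section{Illustration}\label{sec:ill}

This section is informal and is not used in the proofs.

Take $n=1$ and $U=J\one_{[0,\infty)}$. A piecewise linear change of variable turns \eqref{SDE} into $dS=a(S)\,dW$, where $a$ takes two values. The difference of two solutions is a martingale that moves only while the interface lies between them. A gap of size $z$ is doubled or halved while the local time advances by about $z$. For exact solutions this ends in coalescence \cite{BBKM}.

A discretization keeps reopening a gap of size $\sqrt h$. A martingale started there reaches $z$ with probability $\sqrt h/z$. The frequency of gaps of size $z$ is therefore proportional to $1/z$, and their duration in local time is proportional to $z$. Each of the roughly $L$ dyadic scales thus receives the same share of the local time. Scale $z$ is visited about $1/(Lz)$ times, and the largest gap has size $1/L$.

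On a curved interface, a tangential gap $\delta$ makes the two normals differ by $\delta$. This can open normal gaps of size $\sqrt\delta$, so a Gronwall argument does not close. However, such a gap typically survives for a time of order $\delta$. Its effect on the tangential stochastic integral is then $\sqrt\delta\cdot\sqrt\delta=\delta$. This suggests that the equation is stable once the distance to the interface is replaced by its signed square, which is what we prove.

\section{The Langevin Equation at an Interface}\label{sec:sde}

\subsection{Preliminaries}

\paragraph{Charts.}
Fix $x_0\in\Sigma$ and put $\nu_0=\nu(x_0)$. For $x$ near $x_0$, let $\Pi x$ be the nearest point of $\Sigma$. Let $\theta(x)\in\R^{n-1}$ be smooth local coordinates of $\Pi x$, with $\theta(x_0)=0$. Then $(D\theta)\nu=0$. As in \cite{HS}, we remove the local time by stretching one side:
\[
\Psi(x)=(S(x),\theta(x)),\qquad
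S(x)=\begin{cases}\rho(x),&\rho(x)<0,\\ e^{2J(\Pi x)}\rho(x),&\rho(x)\ge0.\end{cases}
\]
Near $x_0$ the map $\Psi$ is bi-Lipschitz and smooth on each side, and its components satisfy \eqref{flux}. An \emph{interface chart} is the preimage under $\Psi$ of a small closed ball centered at $0$. An \emph{interior chart} is a closed ball in $O\setminus\Sigma$, with $\Psi$ the identity.

On the ball of an interface chart, put $A=D\Psi\circ\Psi^{-1}$ and $b=\cL\Psi\circ\Psi^{-1}$. Extend both to $\R^n$ by composing with the radial retraction onto the ball, which preserves the sign of the first coordinate. Let $a$ be the first row of $A$. If the ball is small, there is $c_0>0$ such that:
\begin{description}
\item[(C1)] $A$, $A^{-1}$ and $b$ are bounded. The functions $a$ and $b$ are Lipschitz on $\{\xi^1<0\}$ and on $\{\xi^1\ge0\}$. The other rows of $A$ are Lipschitz on $\R^n$.
\item[(C2)] $a\cdot\nu_0\ge c_0$ everywhere, and $(a(\xi)-a(\tilde\xi))\cdot\nu_0\ge c_0$ whenever $\xi^1\ge0>\tilde\xi^1$.
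\end{description}
Consider the model equation
\begin{equation}\label{model}
d\Xi=A(\Xi)\,dW+b(\Xi)\,dt,\qquad \Xi=(S,\theta).
\end{equation}
Inside the chart, $Y$ solves \eqref{SDE} if and only if $\Psi(Y)$ solves \eqref{model}. In one direction, multiply the components of $\Psi$ by a cutoff that depends on $(\theta,\rho^2)$ to obtain elements of $\mathcal D$. In the other, \eqref{flux} says that $f\circ\Psi^{-1}$ is $C^1$ with bounded second derivatives, so the It\^o-Krylov formula \cite[\S2.10]{Kr} applies.

\paragraph{Occupation Times.}
Call two real numbers \emph{opposite} if exactly one of them is negative. The second estimate below is due to Le Gall \cite{LG}. A proof is included in \S\ref{sec:lemmas}.

\begin{lemma}[Occupation Estimates]\label{lem:occ}
Let $S$ and $\tilde S$ be real It\^o processes, each of the form $p\cdot dW+q\,dt$, with $|p|,|q|\le C_0$ and $p\cdot\nu_0\ge c_0$ up to a stopping time $\tau\le t_0\le T$. There is $C=C(c_0,C_0,T)$ such that, for every Borel $f\ge0$,
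\[
\E\int_0^\tau f(S)\,dt\le C\sqrt{t_0}\int_\R f,\qquad
\E\int_0^\tau\frac{\one_{\{S,\tilde S\text{ opposite}\}}}{|S-\tilde S|}\,dt\le C\sqrt{t_0}.
\]
\end{lemma}

\subsection{Stability and Uniqueness}

For $\Xi=(S,\theta)$ and $\tilde\Xi=(\tilde S,\tilde\theta)$, define
\[
Z=S-\tilde S,\qquad Q=S|S|-\tilde S|\tilde S|,\qquad \dd(\Xi,\tilde\Xi)=|Q|+|\theta-\tilde\theta| .
\]
Checking the two possible sign patterns gives
\begin{equation}\label{QZ}
\tfrac12Z^2\le\tfrac12|Z|(|S|+|\tilde S|)\le|Q|\le|Z|(|S|+|\tilde S|).
\end{equation}
Let $\Xi$ solve \eqref{model}. Let $d\tilde\Xi=\tilde A\,dW+\tilde b\,dt$, where $\tilde A$ and $\tilde b$ are progressively measurable and take values in the ranges of $A$ and $b$. The \emph{defect} of $\tilde\Xi$ is
\[
e=|\tilde A-A(\tilde\Xi)|+|\tilde b-b(\tilde\Xi)| .
\]
Write $\dd_t=\dd(\Xi(t),\tilde\Xi(t))$.

\begin{proposition}[Stability]\label{prop:stab}
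For all $T,R,\varepsilon>0$ there exist $M$ and $\delta_1>0$ with the following property. Let $0<\delta\le\delta_1$, and let $\tau\le T$ be a stopping time such that, almost surely,
\[
\sup_{t\le\tau}|S|\vee|\tilde S|\le R,\qquad \dd_0\le\delta,\qquad\int_0^\tau e^2\,dt\le\exp(-4/\sqrt\delta).
\]
Then $\P(\sup_{t\le\tau}\dd_t\ge M\delta)\le\varepsilon$.
\end{proposition}

\begin{proof}
We claim that there are $\lambda>1$, $t_0\in(0,1]$ and $\delta_*>0$ such that, under the hypotheses of the proposition and for $\delta\le\delta_*$,
\begin{equation}\label{claim}
\dd_0\le\delta/\lambda\quad\Longrightarrow\quad\P\Big(\sup_{t\le\tau\wedge t_0}\dd_t\ge\delta\Big)\le\tfrac12 .
\end{equation}
The claim implies the proposition. Apply it conditionally at the successive times when $\dd$ reaches the levels $\lambda^j\delta$, with $\lambda^{j+1}\delta$ in place of $\delta$. The hypothesis on the defect only weakens as the level grows. Given the past, each passage to the next level takes longer than $t_0$, or does not occur by time $\tau$, with probability at least $1/2$. At most $T/t_0$ completed passages can take longer than $t_0$. Hence, if $\lambda^m\delta\le\delta_*$, the level $\lambda^m\delta$ is reached with probability at most $\P(\mathrm{Binomial}(m,\frac12)\le T/t_0)$. This is below $\varepsilon$ for large $m$.

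To prove \eqref{claim}, replace $\tau$ by the minimum of $\tau$, $t_0$ and the first time $\dd=\delta$. All time integrals below are over $[0,\tau]$. The constant $C$ does not depend on $\lambda$, $t_0$ or $\delta$. Let $\iota$ be the indicator that $S$ and $\tilde S$ are opposite, and put
\[
\kappa=\lambda^{-1/2}+t_0^{1/2}+\delta^{1/2},\qquad \eta=\exp(-1/\sqrt\delta),\qquad B=\iota+|Z|+\delta+e .
\]
Then $\int e^2dt\le\eta^4$, and we may assume $\eta\le\delta^5$. By \eqref{QZ}, $Z^2\le2\delta$ and $|S||Z|\le2\delta$. Also $|S|\le|Z|$ when $\iota=1$.

Let $\tilde a$ be the first row of $\tilde A$. The diffusion vectors of $Z$ and $Q$ are
\[
p_Z=a(\Xi)-\tilde a,\qquad p_Q=2(|S|-|\tilde S|)\,\tilde a+2|S|\,p_Z .
\]
By (C1) and It\^o's formula, the drifts of $Z$, $Q$ and $\theta-\tilde\theta$ are bounded by $CB$. By (C1) and (C2),
\begin{equation}\label{pbounds}
\begin{aligned}
c_0\iota-Ce&\le|p_Z|\le CB,\\
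2c_0(1-\iota)|Z|-C(\delta+e)&\le|p_Q|\le C(|Z|+\delta|S|+e).
\end{aligned}
\end{equation}

Following \cite{YW}, choose $\varphi\in C^2[0,\infty)$ with $\varphi(0)=\varphi'(0)=0$, such that $\varphi''$ is supported in $[\eta^2,\eta]$, has integral one, and satisfies $0\le\varphi''(r)\le2\sqrt\delta/r$. Then $r-\eta\le\varphi(r)\le r$. Suppose that $V=(V_1,V_2)$ is a planar It\^o process with diffusion vectors $p_1,p_2$ and drift $q$. The drift of $\varphi(|V|)$ is at most
\begin{equation}\label{ito}
|q|+\tfrac12\varphi''(|V|)\,(|p_1|^2+|p_2|^2)+\one_{\{|V|\ge\eta^2\}}\frac{|V_1p_2-V_2p_1|^2}{2|V|^3}.
\end{equation}

\emph{Step 1: the normal gap.} Take $V=(Z,\delta S)$. The second component smooths $|Z|$ on a scale that shrinks as the interface is approached. We have
\[
|V_1p_2-V_2p_1|=\delta|Za(\Xi)-Sp_Z|\le C|V|(\delta+|Z|+e).
\]
Since $\iota\le\sqrt{2\delta}\,\iota/|Z|$, the expression \eqref{ito} is at most
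\[
C\Big(\sqrt\delta\,\frac{\iota}{|Z|}+\sqrt\delta+\frac{\delta^2}{(\delta|S|)\vee\eta^2}+e+\frac{e^2}{\eta^2}\Big).
\]
Moreover,
\[
\int_{-R}^R\frac{\delta^2\,ds}{(\delta|s|)\vee\eta^2}\le C\delta\log(1/\eta)=C\sqrt\delta .
\]
Lemma~\ref{lem:occ} and the bound $|V(0)|\le\sqrt{2\delta/\lambda}+R\delta$ now give
\begin{equation}\label{step1}
\E|Z_\tau|\le C\kappa\sqrt\delta .
\end{equation}

\emph{Step 2: the time spent on opposite sides.} Set $I=\E\int\iota\,dt$ and $H=\E\int Z^2dt$. It\^o's formula for $Z^2$, with \eqref{pbounds} and \eqref{step1}, gives
\[
I\le C\,\E\int(|p_Z|^2+e^2)\,dt\le C\Big(\E Z_\tau^2+\sqrt\delta\,\E\int B\,dt+\eta^4\Big)\le C\kappa\delta+C\sqrt\delta\,I .
\]
For small $\delta$ it follows that
\begin{equation}\label{step2}
I\le C\kappa\delta,\qquad\E\int B\,dt\le C\kappa\delta+\sqrt{t_0H}.
\end{equation}

\emph{Step 3: the signed square.} Now take $V=(Q,\delta S^2)$. By \eqref{QZ} and \eqref{pbounds},
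\[
|p_1|^2+|p_2|^2\le C(|V|+e^2),\qquad|V_1p_2-V_2p_1|\le C|V|(\delta|S|+e).
\]
Since $\delta S^2\le|V|$, the drift of $\varphi(|V|)-\delta S^2$ is at most
\[
C\big(B+\one_{\{\delta S^2\le\eta\}}+e^2/\eta^2\big).
\]
By Lemma~\ref{lem:occ}, the indicator contributes at most $C\sqrt{\eta/\delta}\le C\delta^2$. Also
\[
\frac{Q^2}{C\delta}\le\frac{Q^2}{|V|+\delta S^2}=|V|-\delta S^2\le|Q| \qquad (V\neq0).
\]
Using \eqref{step2} and $|Q_0|\le\delta/\lambda$, we obtain
\begin{equation}\label{step3}
\E Q_\tau^2\le C\kappa\delta^2+C\delta\sqrt{t_0H}.
\end{equation}

\emph{Step 4: closing the estimate.} The lower bound on $p_Q$ and It\^o's formula for $Q^2$ give
\begin{align*}
H&\le2\delta I+C\,\E\int(|p_Q|^2+\delta^2+e^2)\,dt\\
&\le C\kappa\delta^2+C\,\E Q_\tau^2+C\delta\,\E\int B\,dt
\le C\kappa\delta^2+C\delta\sqrt{t_0H}.
\end{align*}
Hence $H\le C\kappa\delta^2$, and then $\E Q_\tau^2\le C\kappa\delta^2$ by \eqref{step3}. The tangential rows of $A$ are globally Lipschitz, so
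\[
\E|\theta_\tau-\tilde\theta_\tau|\le\delta/\lambda+C(H+\delta^2t_0+\eta^4)^{1/2}+C\,\E\int B\,dt\le C\sqrt\kappa\,\delta .
\]
Thus $\P(\dd_\tau\ge\delta)\le C\sqrt\kappa$. Taking $\lambda$ large and $t_0,\delta_*$ small proves \eqref{claim}.
\end{proof}

In an interior chart the coefficients are Lipschitz. There we put $\dd(\Xi,\tilde\Xi)=|\Xi-\tilde\Xi|$, and the conclusion of Proposition~\ref{prop:stab} follows from Gronwall's lemma.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Two solutions of \eqref{model} with the same noise and initial point have $e=0$ and $\dd_0=0$. Apply Proposition~\ref{prop:stab}, and let $\delta\to0$, then $\varepsilon\to0$, then $R\to\infty$. This proves pathwise uniqueness for \eqref{model}.

An SDE with bounded measurable coefficients and uniformly nondegenerate diffusion has a weak solution \cite[\S2.6]{Kr}. Weak existence and pathwise uniqueness give a strong solution \cite{YW}. So \eqref{SDE} is strongly well posed up to the exit time from any chart. Every compact subset of $O$ is covered by the interiors of finitely many charts. Concatenating the local solutions gives a unique strong solution up to the exit time from that subset, and hence on $[0,\tau_O)$.
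\end{proof}

\section{MALA and its Properties}\label{sec:mala}

In this section $J$ is constant in each chart. Hence $S=s(\rho)$, where $s(y)=y$ for $y<0$ and $s(y)=e^{2J}y$ for $y\ge0$. The filtration at time $t$ is generated by $W$ up to time $t$ and by the $\zeta_k$ with $t_{k+1}\le t$. We write $\E_k$ for conditional expectation at time $t_k$.

\paragraph{The Boundary Layer.}
On the scale $\sqrt h$, the normal coordinate of MALA behaves like a one-dimensional Metropolis chain for a step potential. Let $\gamma$ be the standard Gaussian density. Put $\bar\alpha(y,y')=e^{-2J}$ if $y<0\le y'$, and $\bar\alpha=1$ otherwise. The generator of that chain is
\[
\mathcal Gf(y)=\int\gamma(y'-y)\,\bar\alpha(y,y')\,(f(y')-f(y))\,dy' .
\]
The function $s$ is not harmonic for $\mathcal G$, but a sublinear correction makes it so. The following lemma is proved in \S\ref{sec:lemmas}.

\begin{lemma}[Corrector]\label{lem:corr}
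There is a function $\chi$, of class $C^1$ away from $0$ and right-continuous at $0$, such that
\[
\mathcal G(s+\chi)=0,\qquad|\chi(y)|\le C(1+|y|)^{1/2},\qquad\chi'(y)^2\le Cw(y).
\]
Here $w$ is a function satisfying $w(y)\ge(1+|y|)^{-4}$, $w(y')\le(1+|y-y'|)^4w(y)$ and $\sum_{j\in\mathbb Z}w(j)<\infty$.
\end{lemma}

\paragraph{Consistency.}
We next show that MALA solves \eqref{model} up to an algebraically small defect.

\begin{lemma}[Defect of MALA]\label{lem:cons}
Let $\mathcal C$ be a compact subset of the interior of a chart. Let $\sigma\le\tau\le T$ be stopping times with $X^h(\sigma)\in\mathcal C$ and $X^h(t)\in\mathcal C$ on $[\sigma,\tau)$. Define
\[
\tilde\Xi(t)=\Psi(X^h(\sigma))+\int_\sigma^tD\Psi(X^h)\,dW+\int_\sigma^t\cL\Psi(X^h)\,dt' .
\]
With probability tending to one as $h\to0$, uniformly in $\sigma$ and $\tau$,
\[
\sup_{\sigma\le t\le\tau}|\tilde\Xi(t)-\Psi(X^h(t))|\le h^{1/5},\qquad\int_\sigma^\tau e^2\,dt<h^{1/6}.
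\]
\end{lemma}

\begin{proof}
We treat an interface chart. An interior chart requires only the first case below, with $\chi=0$ and $w=0$. The symbol $\lesssim$ hides a constant times a power of $L$.

Put $\omega_k=(W(t_{k+1})-W(t_k))/\sqrt h$. The probability that $|\omega_k|>L$ is smaller than every power of $h$. So is the effect of the restriction $|\omega_k|\le L$ on the Gaussian expectations below. Let $I_k$ be the indicator that $\sigma\le t_k<\tau$ and that $|\omega_i|\le L$ for all $i<k$. When $I_k=1$ and $|\omega_k|\le L$, write
\[
y_k=\rho(X_k)/\sqrt h,\qquad y^*=\rho(X^*_{k+1})/\sqrt h,\qquad y'=y_k+\nu(X_k)\cdot\omega_k .
\]
Taylor's formula and \eqref{G} give
\begin{equation}\label{onestep}
|y^*-y'|\lesssim\sqrt h,\qquad|\alpha_h(X_k,X^*_{k+1})-\bar\alpha(y_k,y^*)|\lesssim\sqrt h .
\end{equation}
They also give $1-\alpha_h\lesssim h$ when the proposal does not change side.

\emph{Occupation of the layer.} Fix $j\in\mathbb Z$ and let $f(y)=(j-y)^+$. Rejecting an upward crossing can only increase $f$, and the other rejections have probability $\lesssim\sqrt h$. Since $f$ is convex with a corner at $j$, on $\{I_k=1\}$ we have
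\[
\E_k\big\{\one_{\{|\omega_k|\le L\}}(f(y_{k+1})-f(y_k))\big\}\ge c\,\one_{\{j\le y_k\le j+1\}}-CL^C\sqrt h .
\]
Multiply by $I_k$ and sum. The increments telescope, and the oscillation of $f(\rho/\sqrt h)$ over the chart is at most $Ch^{-1/2}$. So the expected number of visits to $[j,j+1]$ is $\lesssim h^{-1/2}$, uniformly in $j$. Therefore
\begin{equation}\label{chainocc}
\E\sum_kI_k\,w(y_k)\lesssim h^{-1/2}.
\end{equation}

\emph{Local error.} Let $g=s+\chi$ and $\Psi_h=(\sqrt h\,g(\rho/\sqrt h),\theta)$. Then $|\Psi_h-\Psi|\le Ch^{1/4}$ on the chart. Define
\[
r_k=I_k\one_{\{|\omega_k|\le L\}}\big[\Psi_h(X_{k+1})-\Psi_h(X_k)-\sqrt h\,D\Psi(X_k)\omega_k-h\cL\Psi(X_k)\big].
\]
We claim that, on $\{I_k=1\}$,
\begin{equation}\label{local}
\E_k|r_k|^2\lesssim h^2+h\,w(y_k),\qquad|\E_kr_k|\lesssim h^{3/2}+h\,w(y_k)^{1/2}.
\end{equation}

First suppose $|y_k|>2L$. The proposal does not change side and is rejected with probability $\lesssim h$. By Taylor's formula, the part of $r_k$ coming from $\Psi$ has second moment $\lesssim h^2$ and mean $\lesssim h^{3/2}$. The remaining part is $\sqrt h(\chi(y_{k+1})-\chi(y_k))$, which is $\lesssim\sqrt{hw(y_k)}$. Replacing $y_{k+1}$ by $y'$ changes its mean by $\lesssim hw(y_k)^{1/2}$. After this replacement the mean is $\sqrt h\,\mathcal G\chi(y_k)=-\sqrt h\,\mathcal Gs(y_k)$, up to a Gaussian tail. Since $s$ is linear on each side and $|y_k|>2L$, this is smaller than every power of $h$.

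Now suppose $|y_k|\le2L$. Then $1\lesssim w(y_k)$ and $|r_k|\lesssim\sqrt h$, which gives the first bound. By \eqref{onestep}, outside an event of probability $\lesssim\sqrt h$, the points $y^*$ and $y'$ lie on the same side and the move is accepted exactly when $\zeta_k<\bar\alpha(y_k,y')$. Outside that event, the increment of $\Psi_h$ differs by $\lesssim h$ from
\[
\sqrt h\,\one_{\{\zeta_k<\bar\alpha(y_k,y')\}}\,\big(g(y')-g(y_k),\;D\theta(X_k)\omega_k\big).
\]
The first component has mean zero because $\mathcal Gg=0$. The others have mean zero because $D\theta(X_k)\omega_k$ is independent of $\nu(X_k)\cdot\omega_k$. Thus $|\E_kr_k|\lesssim h$, and \eqref{local} is proved.

\emph{Summation.} Doob's inequality, \eqref{chainocc}, \eqref{local} and the Cauchy-Schwarz inequality yield
\[
\E\max_m\Big|\sum_{k<m}r_k\Big|\lesssim h^{1/4}.
\]
With probability tending to one, the oscillation of $W$ on every step is at most $L\sqrt h$. On that event the truncation has no effect, and the incomplete steps at the two ends contribute $\lesssim\sqrt h$. This proves the first assertion. Where that assertion holds, (C1) gives
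\[
e\le Ch^{1/5}+C\one_{\{|\tilde S|\le h^{1/5}\}}.
\]
By Lemma~\ref{lem:occ}, the time integral of this indicator has expectation at most $Ch^{1/5}$. Markov's inequality completes the proof.
\end{proof}

\paragraph{Pathwise Accuracy.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Up to an event of arbitrarily small probability, we may stop $Y$ at its exit time $\tau_{\mathcal K}$ from a large compact set $\mathcal K\subset O$. Choose finitely many charts, and $r>0$, so that every ball of radius $3r$ centered in $\mathcal K$ lies in one of the charts. Put $T_0=0$ and
\[
T_{j+1}=\inf\{t>T_j:|Y(t)-Y(T_j)|\ge r\}\wedge T\wedge\tau_{\mathcal K}.
\]
These times do not depend on $h$, and they reach $T\wedge\tau_{\mathcal K}$ after finitely many steps. It therefore suffices to treat a fixed number of the intervals $[T_j,T_{j+1}]$.

Pull the distances $\dd$ back to $O$ by the maps $\Psi$. They are comparable on the overlap of any two charts. Indeed, in an interface chart $\dd(x,y)$ is comparable to
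\[
|\Pi x-\Pi y|+\big|\,\rho(x)|\rho(x)|-\rho(y)|\rho(y)|\,\big|,
\]
and at a fixed positive distance from $\Sigma$ it is comparable to $|x-y|$, by \eqref{QZ}.

We show by induction on $j$ that $L^2\sup_{[T_j,T_{j+1}]}\dd(Y,X^h)$ is bounded in probability as $h\to0$. At time $T_j$, select a chart containing the ball of radius $3r$ about $Y(T_j)$. By the induction hypothesis, or by $X^h(0)=Y(0)$ if $j=0$, the initial distance is at most $\delta=M_1/L^2$ with probability as close to one as we wish. We may take $M_1\ge576$, so that $h^{1/6}\le\exp(-4/\sqrt\delta)$.

Define $\tilde\Xi$ as in Lemma~\ref{lem:cons}, with $\sigma=T_j$. Let $\tau$ be the minimum of $T_{j+1}$ and the first time at which
\[
|X^h-Y(T_j)|\ge2r,\quad\text{or}\quad|\tilde S|\ge R,\quad\text{or}\quad\int_{T_j}^te^2\,dt'=h^{1/6}.
\]
Here $R$ exceeds by one the supremum of $|\Psi|$ over all the charts. Proposition~\ref{prop:stab}, applied conditionally at $T_j$, bounds $\dd(\Psi(Y),\tilde\Xi)/\delta$ in probability on $[T_j,\tau]$. By Lemma~\ref{lem:cons}, replacing $\tilde\Xi$ by $\Psi(X^h)$ costs $O(h^{1/5})$. These two facts also show that the three early stopping rules have arbitrarily small probability. This completes the induction.

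Finally, \eqref{QZ} gives $|Z|\le\min(\sqrt{2\dd},\,2\dd/|S|)$, while $|\theta-\tilde\theta|\le\dd$. Since $\Psi$ is bi-Lipschitz, the stated bound follows.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}

We use the coupling of noise of M\"uller-Gronbach and Yaroslavtseva \cite{MY}: two Brownian paths that a method cannot distinguish are shown to produce distant solutions.

Divide time into cells of length $h$, and declare a deterministic set of at most $h^{-1/4}$ cells \emph{frozen}. Let $\tilde W$ agree with $W$ at all grid times and throughout the frozen cells. In the other cells, let $\tilde W$ have independent Brownian bridges. Let $\Xi$ and $\tilde\Xi$ be the strong solutions of \eqref{model} driven by $W$ and $\tilde W$.

In this section a subscript $k$ denotes the value at time $kh$, and $\Delta$ denotes the increment over the next cell. The expectation $\E_k$ is conditional on both paths up to time $kh$. The increments of $\Xi$ and $\tilde\Xi$ have conditional means $O(h)$ and conditional $p$th moments $O(h^{p/2})$. Put
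\[
d_k=h^{-1/2}\operatorname{dist}\big(0,[S_k\wedge\tilde S_k,S_k\vee\tilde S_k]\big).
\]

\begin{lemma}[One-Step Fluctuation]\label{lem:fluct}
For every $K\ge1$ there is $c_K>0$ such that, for small $h$, $\E_k(\Delta Z)^2\ge c_Kh$ whenever $d_k\le K$ and the next cell is not frozen.
\end{lemma}

\begin{proof}
Take $k=0$. We may assume that $K$ is large. If $|S_0|$ and $|\tilde S_0|$ both exceed $K\sqrt h$, then they are opposite. They remain so throughout the cell, except with probability $O(K^{-2})$. Since $\Delta W=\Delta\tilde W$, It\^o's isometry, applied to each solution separately, gives
\[
\E\{\Delta Z\;\nu_0\cdot\Delta W\}=\E\int_0^h(a(\Xi)-a(\tilde\Xi))\cdot\nu_0\,dt+O(h^{3/2}).
\]
By (C2) this has absolute value at least $c_0h/2$. The Cauchy-Schwarz inequality gives the result.

Otherwise we may assume $|S_0|\le K\sqrt h$. Given $\Delta W$, the increments $\Delta S$ and $\Delta\tilde S$ are independent. Hence $\E(\Delta Z)^2\ge\E\operatorname{Var}(\Delta S\mid\Delta W)$. We have $\Delta S=\mathcal M+O(h)$, where $\mathcal M=\int_0^ha(\Xi)\cdot dW$. Write
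\[
\E\{\mathcal M\mid\Delta W\}=f(\Delta W)=\int_0^h\mathcal N_t\cdot dW .
\]
Here $\mathcal N_t=(\nabla P_{h-t}f)(W(t))$, with $P$ the heat semigroup, and $\mathcal N$ is a martingale on $[0,h)$. It suffices to bound from below
\begin{equation}\label{condvar}
\E\operatorname{Var}(\mathcal M\mid\Delta W)=\E\int_0^h|a(\Xi(t))-\mathcal N_t|^2dt .
\end{equation}

Let $h/4\le t\le h/3$ and $t'=t+h/2$. Then $\P(S(t)>0>S(t'))\ge c(K)>0$. To see this, give $W$ the drift $K_1\nu_0/\sqrt h$ on $[0,t]$ and $-K_2\nu_0/\sqrt h$ on $[t,t']$, with $K_2\gg K_1\gg K$. By (C1) and (C2), the event then has probability at least $1/2$. The Cameron-Martin density has second moment at most $\exp(K_1^2+K_2^2)$, so the Cauchy-Schwarz inequality gives the bound.

Let $a_\pm$ be the one-sided limits of $a$ at $(0,\theta_0)$. On the cell, $a(\Xi)$ equals $a_+$ or $a_-$ according to the side, up to an error $O(K\sqrt h)$ in mean-square norm. Hence, for small $h$,
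\[
\E\big\{\one_{\{S(t)>0\}}\,(a(\Xi(t))-a(\Xi(t')))\cdot\nu_0\big\}\ge c_0c(K)/2 .
\]
The same expectation with $\mathcal N$ in place of $a(\Xi)$ is zero. So $\E|a(\Xi)-\mathcal N|^2$ is bounded below at one of the times $t$ and $t'$. Integrating in $t$ shows that \eqref{condvar} is at least a positive multiple of $h$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
For all $\varepsilon,t_*>0$ there is $\vartheta>0$ such that, for small $h$,
\[
\P\Big(\max_{kh\le t_*}|\Xi_k-\tilde\Xi_k|\le\vartheta/L\Big)\le\varepsilon .
\]
The bound is uniform over the frozen cells and over initial points with $|S_0|\le h^{1/4}$.
\end{lemma}

\begin{proof}
We will choose $u$ small, then $K$ large, then $\vartheta$ small. Put $t_0=u^{3/2}\le t_*/2$. We may assume $|\Xi_0-\tilde\Xi_0|\le\vartheta/L$. Let $\tau$ be the first index $k$ at which
\[
|\Xi_k-\tilde\Xi_k|>\vartheta/L,\quad\text{or}\quad|S_k|\ge u,\quad\text{or}\quad kh\ge t_0 .
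\]
It suffices to show that the last two ways of stopping are unlikely. The largest increment before time $t_0+h$ has fourth moment $O(h)$. In particular $\E|Z_\tau|\le\vartheta/L+Ch^{1/4}$. Define
\[
\mu_k=\frac{h}{(|Z_k|+\sqrt h)(1+d_k)^2},\qquad\Lambda=\E\sum_{k<\tau}\mu_k .
\]

\emph{A small gap forces $\Lambda$ to be small.} With conditional probability at least $1/2$, the process $S$ moves by at most $C\sqrt h$ during a cell. By Lemma~\ref{lem:occ}, the expected number of $k<\tau$ with $S_k$ in a given interval of length $\sqrt h$ is therefore at most $Ch^{-1/2}$. The same holds for $\tilde S$. If $d_k>K$, then $d_k=\min(|S_k|,|\tilde S_k|)/\sqrt h$. Since $\mu_k\le\sqrt h(1+d_k)^{-2}$, these indices contribute at most $C/K$ to $\Lambda$. Frozen cells contribute at most $h^{1/4}$.

Let $F(0)=F'(0)=0$ and $F''(z)=1/(|z|+\sqrt h)$. Then
\[
F(z+v)-F(z)-F'(z)v\ge\frac{v^2}{2(|z|+\sqrt h+|v|)}.
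\]
For each of the remaining indices, Lemma~\ref{lem:fluct} and the Cauchy-Schwarz inequality give
\[
\E_k\frac{(\Delta Z)^2}{|Z_k|+\sqrt h+|\Delta Z|}
\ge\frac{(c_Kh)^2}{Ch(|Z_k|+\sqrt h)}\ge 2c_K'\mu_k .
\]
For $k<\tau$ we have $|F'(Z_k)|\le L$. The two solutions are opposite at some time of the next cell with probability at most $C(1+d_k)^{-2}$. So (C1) gives, for small $h$,
\[
|F'(Z_k)\,\E_k\Delta Z|\le CLh\big(\vartheta/L+\sqrt h+(1+d_k)^{-2}\big)\le C\vartheta(h+\mu_k).
\]
Finally $0\le F(z)\le|z|(L+|z|)$, so $\E F(Z_\tau)\le\vartheta+o(1)$. Summing over $k<\tau$ yields
\[
c_K'\big(\Lambda-C/K-h^{1/4}\big)\le C\vartheta(1+\Lambda)+o(1).
\]
If $\vartheta$ is small in terms of $K$, it follows that $\Lambda\le C/K$ for small $h$.

\emph{Leaving the interface requires $\Lambda$ to be large.} For $v\in[0,1]$, let $S^v=S-vZ$. For real $y$ and $z$,
\[
|y+z|-|y|-z\operatorname{sgn}y\le2|z|\one_{\{|z|\ge|y|\}}.
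\]
The moment bounds on the increments therefore give
\[
\E_k|S^v_{k+1}|-|S^v_k|\le Ch+C\sqrt h\,\big(1+|S_k^v|/\sqrt h\big)^{-3}.
\]
The integral of the last term over $v\in[0,1]$ is at most $C\mu_k$. Hence
\[
\E|S_\tau|\le|S_0|+|Z_0|+\E|Z_\tau|+Ct_0+C\Lambda\le C(u^{3/2}+1/K)+o(1).
\]
Thus $\P(|S_\tau|\ge u)\le C\sqrt u+C/(Ku)+o(1)$.

For small $u$ and $k<\tau$, we also have $\E_kS_{k+1}^2-S_k^2\ge c_0^2h/2$. This gives $\E(\tau h)\le Cu^2+o(1)$, and so $\P(\tau h\ge t_0)\le C\sqrt u+o(1)$. Choosing $u$, $K$ and $\vartheta$ in that order proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $h=N^{-4}$, and freeze each cell that has some $s_i$ in its interior. Let $\tilde Y$ solve \eqref{SDE} with noise $\tilde W$, and let $\tilde{\mathcal H}$ be the corresponding event. We first show that, for a suitable $c>0$ and all large $N$,
\begin{equation}\label{pair}
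\P\Big(\mathcal H\cap\tilde{\mathcal H}\cap\Big\{\sup_{t\le T}|Y-\tilde Y|\le\frac{2c}{\log N}\Big\}\Big)\le\varepsilon^2 .
\end{equation}

By continuity of $Y$, we can choose $t_*>0$ and finitely many interface charts such that the following holds on $\mathcal H$, outside an event of probability $\varepsilon^2/3$. The hitting time satisfies $\sigma_\Sigma<T-2t_*$, and during $[\sigma_\Sigma,\sigma_\Sigma+2t_*]$ the path $Y$ stays in a fixed compact subset of the interior of one of these charts, selected by $Y(\sigma_\Sigma)$.

Let $k_0=\lceil\sigma_\Sigma/h\rceil$. Outside a further event whose probability tends to zero, $|S(Y(k_0h))|\le h^{1/4}$. On the remaining part of the event in \eqref{pair}, the path $\tilde Y$ also stays in the chart. By Theorem~\ref{thm:unique}, $\Psi(Y)$ and $\Psi(\tilde Y)$ then coincide, for a time $t_*$ after $k_0h$, with solutions of \eqref{model}. Their distance is at most $Cc/L$. Lemma~\ref{lem:sep}, applied conditionally on the past at $k_0$, proves \eqref{pair} when $c$ is small.

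\textbf{A)} Condition on the grid values of $W$, on its paths in the frozen cells, and on the auxiliary variables. This determines $\hat Y$, and makes $Y$ and $\tilde Y$ independent and identically distributed. Let $\mathcal E$ be the event in part (A), and let $\tilde{\mathcal E}$ be its analogue for $\tilde Y$. By Jensen's inequality and \eqref{pair},
\[
\P(\mathcal E)^2\le\P(\mathcal E\cap\tilde{\mathcal E})\le\varepsilon^2 .
\]

\textbf{B)} In the same way, $\P(\mathcal H\cap\tilde{\mathcal H})\ge\P(\mathcal H)^2$. On $\{T<\tau_O\}$ the path $Y$ is almost surely $\frac13$-H\"older on $[0,T]$, because in each chart it is a Lipschitz image of an It\^o process with bounded coefficients. Take $\varepsilon$ small in \eqref{pair}. With probability at least $\P(\mathcal H)^2/2$, both paths survive to time $T$, both have H\"older constant at most $C$, and they are more than $2c/\log N$ apart at some time. They are then at least $c/\log N$ apart on an interval of length $c'(\log N)^{-3}$. To finish, integrate the inequality
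\[
|Y-\tilde Y|^2\le2|Y-\hat Y|^2+2|\tilde Y-\hat Y|^2
\]
over this event and over $[0,T]$, and use that $(Y,\hat Y)$ and $(\tilde Y,\hat Y)$ have the same law.
\end{proof}

\section{Conclusion}\label{sec:conc}

Exact sampling and pathwise convergence, the two properties established for smooth potentials in \cite{BV10}, both survive a jump in the potential. The rejections of MALA reconstruct the local time term, although the algorithm has no description of the interface. The rate falls from $h^{3/4}$ to $1/\log(1/h)$. This loss is a property of the equation: MALA has an algebraically small defect, and every method based on prescribed evaluations of the noise is subject to the same lower bound.

The proofs rest on two ingredients. The first is stability in a distance that uses the signed square of the normal coordinate. This gives pathwise uniqueness on curved interfaces and the upper bound. The second is a comparison between the time two nearby solutions spend around the interface and the fluctuation of their difference. This gives the lower bound.

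The constants depend on the height of the jump, so for a small jump the logarithmic regime may appear only at very small time-steps. The lower bound does not cover methods that choose their evaluation times adaptively, and it does not limit accuracy in distribution. Hard walls and inertial dynamics have not been treated.

\section{Proof of Lemmas~\ref{lem:occ} and \ref{lem:corr}}\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{lem:occ}.}
By Tanaka's formula, the expected local time of $S$ at any level, up to time $\tau$, is at most $\E|S_\tau-S_0|+C_0t_0\le C\sqrt{t_0}$. The occupation formula and $|p|\ge c_0$ give the first estimate.

This estimate applies to each process $(1-v)S+v\tilde S$ with $v\in[0,1]$, with the same constant. Let $f_j=\frac j2\one_{[-1/j,1/j]}$. On $\{S\tilde S<0\}$,
\[
\int_0^1f_j\big((1-v)S+v\tilde S\big)\,dv\longrightarrow\frac1{|S-\tilde S|}.
\]
The times at which $S\tilde S=0$ have measure zero, by the first estimate. Fatou's lemma gives the second estimate. \qed

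\paragraph{Proof of Lemma~\ref{lem:corr}.}
Let $\pi(y)=1$ for $y<0$ and $\pi(y)=e^{-2J}$ for $y\ge0$. Put $k(y,y')=\gamma(y'-y)\bar\alpha(y,y')$. The kernel
\[
\pi(y)k(y,y')=\gamma(y'-y)\,\big(\pi(y)\wedge\pi(y')\big)
\]
is symmetric. The function $m=\mathcal Gs$ is smooth on each half-line, and both $m$ and $m'$ have Gaussian decay. By symmetry,
\[
\int_{-R}^R\pi m\,dy=\int_{|y|<R}\int_{|y'|>R}\pi(y)k(y,y')\,(s(y')-s(y))\,dy'\,dy .
\]
Since $\pi s'=1$ on both sides, the contributions from $y'>R$ and $y'<-R$ tend to $\frac12$ and $-\frac12$ as $R\to\infty$. Hence $\int\pi m\,dy=0$.

Consider the Hilbert space of locally square integrable functions, modulo constants, with finite energy
\[
\mathcal Q(f)=\tfrac12\iint\pi(y)k(y,y')\,(f(y')-f(y))^2\,dy\,dy' .
\]
Let $\bar f_j$ be the mean of $f$ on $[j,j+1]$, and put
\[
D_j(f)^2=\iint_{[j,j+2]^2}(f(y')-f(y))^2\,dy\,dy'.
\]
Then
\begin{equation}\label{poinc}
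\sum_jD_j(f)^2\le C\mathcal Q(f),\qquad\Big(\int_i^{i+1}|f-\bar f_j|^2dy\Big)^{1/2}\le C\sum_{l=i\wedge j}^{i\vee j}D_l(f).
\end{equation}
It follows that $|\int\pi mf|=|\int\pi m(f-\bar f_0)|\le C\mathcal Q(f)^{1/2}$. The Riesz representation theorem gives a function $\chi$ of finite energy, with $\bar\chi_0=0$, such that $-\mathcal G\chi=m$ almost everywhere. For any $j$, this equation can be written as
\begin{equation}\label{fix}
\chi(y)-\bar\chi_j=\frac{m(y)+\int k(y,y')\,(\chi(y')-\bar\chi_j)\,dy'}{\int k(y,y')\,dy'} .
\end{equation}
Modify $\chi$ on a null set so that \eqref{fix} holds everywhere. The denominator is at least $e^{-2J}$, and the right-hand side is smooth on $(-\infty,0)$ and on $[0,\infty)$. Take $j=\lfloor y\rfloor$, and estimate \eqref{fix} and its derivative in $y$ by \eqref{poinc}. This gives
\[
|\chi(y)-\bar\chi_j|+|\chi'(y)|\le C(1+|y|)^{-2}+C\sum_i(1+|i-y|)^{-4}D_i(\chi).
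\]
Also $|\bar\chi_j|\le C(1+|j|)^{1/2}$ by \eqref{poinc}. The lemma follows with
\[
w(y)=(1+|y|)^{-4}+\sum_i(1+|i-y|)^{-4}D_i(\chi)^2 . \tag*{$\square$}
\]

\end{document}
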